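# The Order of Convergence of the SQP Augmented Lagrangian BFGS Algorithm with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Tapia and Zhang proved that their structured augmented Lagrangian BFGS algorithm, SALSA, is R-superlinear whenever its iterates and multipliers converge to a regular minimizer. We ask for its order of convergence, assuming unit steps, Lipschitz second derivatives and the standard second-order conditions. With two or more degrees of freedom the R-order can be one. With one degree of freedom and linear constraints the algorithm is the secant method, which suggests the golden ratio. We show that curvature of the constraints changes the answer.

With one degree of freedom, SALSA converges locally from every positive definite initial matrix, and its worst-case R-order is exactly $11^{1/7}\approx1.409$. This order is attained both with a positive definite and with an indefinite Hessian of the Lagrangian. In the indefinite example Q-superlinear convergence fails. For generic $C^3$ problems with one degree of freedom, almost every initial matrix, and all sufficiently close starting points on almost every ray from the solution, the R-order is exactly $((21+\sqrt{57})/2)^{1/7}\approx1.462$. Both constants come from cycles of seven iterations.

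**Keywords:** BFGS secant method, augmented Lagrangian, SQP methods, order of convergence, constrained optimization.

## 1 Introduction

We study the rate at which a secant method solves the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^m$ and $m<n$. We call $n-m$ the number of degrees of freedom.

Let $\ell(x,\lambda)=f(x)+\lambda^Th(x)$, and let $x_*$ be a local solution with multiplier $\lambda_*$. The columns of $A(x)$ are the constraint gradients, and $\Pi(x)$ is the orthogonal projector onto their span. Subscripts $k$ and $*$ indicate evaluation at $x_k$ and $x_*$. Norms are Euclidean, and

$$H=\nabla_x^2\ell(x_*,\lambda_*),\qquad e_k=x_k-x_*,\qquad A^+=(A^TA)^{-1}A^T .$$

The method is the local form of the algorithm SALSA of Byrd, Tapia and Zhang [2], which uses an update of Tapia [11].

**Algorithm 1.1 (SALSA with unit steps).** *Fix $\nu>0$ and $\zeta\in(0,1)$. Given $x_0$ and a symmetric positive definite $B_0$, repeat the following for $k=0,1,\dots$*

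**Step 1** *Let $s_k$ minimize $\nabla f(x_k)^Ts+\frac12s^TB_ks$ subject to $h_k+A_k^Ts=0$. Stop if $s_k=0$. Otherwise put $x_{k+1}=x_k+s_k$.*

**Step 2** *Let $\lambda_{k+1}$ be the multiplier of this quadratic program (the QP estimate), or $-A_{k+1}^+\nabla f(x_{k+1})$ (the least-squares estimate). The same choice is made at every iteration.*

**Step 3** *Put $y_k^\ell=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$. Let $\hat s_k=\Pi_{k+1}s_k$ if $\|\Pi_{k+1}s_k\|\ge\min\{\zeta,\|s_k\|\}\|s_k\|$, and $\hat s_k=s_k$ otherwise. Put*

$$y_k=y_k^\ell+\rho_k\hat s_k,\qquad \rho_k=\frac{\max\{|s_k^Ty_k^\ell|,\ \nu\|\Pi_{k+1}s_k\|^2\}-s_k^Ty_k^\ell}{\|\hat s_k\|^2}.$$

**Step 4** *Put*

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

Our results hold for both multiplier estimates. The following conditions are in force throughout.

**Assumptions**

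**A1** The second derivatives of $f$ and $h$ exist and are Lipschitz continuous near $x_*$.

**A2** $A_*$ has rank $m$.

**A3** $H$ is positive definite on the null space of $A_*^T$.

SQP secant methods are locally Q-superlinear when the Hessian being approximated is positive definite, for example after augmentation with a fixed parameter above a threshold; see Han [5] and Tapia [11]. Without that condition, Powell [7] proved an R-superlinear rate for his damped update, assuming convergence and bounds on the matrices. For SALSA the bounds are unnecessary. Theorem 4.1 of [2] states that under A1–A3,

$$x_k\to x_*\ \text{ and }\ \lambda_k\to\lambda_*\quad\Longrightarrow\quad\|e_k\|^{1/k}\to0.\tag{1.2}$$

That paper leaves local convergence and a Q-superlinear rate unresolved.

The proof of (1.2) distinguishes two sources of progress. If most steps are nearly tangent to the constraints, the update learns the curvature that it needs. If many steps are not, the error is repeatedly raised to a power of at least $4/3$. Our question is what these two mechanisms achieve together. We measure this by the *R-order*

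$$\liminf_{k\to\infty}\,(-\log\|e_k\|)^{1/k},$$

which is taken to be infinite if $x_*$ is reached in finitely many steps.

For $n-m\ge2$ the R-order can be one for a reason unrelated to constraints (Proposition 4.1). The question therefore concerns $n-m=1$. With linear constraints, the local iteration then becomes the scalar secant method on the feasible line, whose order is $(1+\sqrt5)/2$ unless a third derivative vanishes; see Raydan [9]. Since a feasible curve is asymptotically straight, one might expect the same order in general. We prove the following for $n-m=1$.

1. Algorithm 1.1 is locally convergent from every positive definite $B_0$. Every run converging to $(x_*,\lambda_*)$ has R-order at least
$$\omega=11^{1/7}\approx1.409$$
(Theorem 3.1 and Corollary 3.1).

2. The constant $\omega$ is attained under A1–A3, even with $H$ positive definite. With $H$ indefinite the extremal run is not Q-superlinear, so (1.2) cannot be strengthened in that direction (Theorem 4.1).

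3. For $C^3$ problems satisfying a curvature condition, and for almost all cubic terms, initial matrices and starting directions, sufficiently close starting points give R-order exactly
$$\omega_g=\Big(\frac{21+\sqrt{57}}2\Big)^{1/7}\approx1.462$$
(Theorem 5.1).

We know of no earlier determination of the order of a full Hessian SQP secant method with curved constraints. Byrd [1] and Yuan [14] exhibited irregular convergence of reduced Hessian methods, which omit a block of the Hessian that is approximated here. For unconstrained BFGS, the explicit estimates of Rodomanov and Nesterov [10] have the form $(C/k)^{k/2}$ and imply no order above one. Griewank, Schlenkrich and Walther [3] obtained an optimal R-order for a two-sided rank-one update for nonlinear equations.

Two of our techniques are borrowed. Prescribing gradients along a trajectory and then interpolating them is the method used for exact line searches by Yuan [13], Liu, Li and Wen [6], and Xu and Hu [12]. The function $V$ in Section 3 adapts the invariant polytopes and antinorms of Guglielmi and Protasov [4].

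Section 2 derives a three-term error estimate. Section 3 turns it into the lower bound, and Section 4 shows that the bound is sharp. Section 5 treats generic problems, and Section 6 closes with some remarks.

## 2 The Use of Symmetry in the Secant Equation

The letters $C$ and $c$, when not otherwise defined, denote positive constants independent of $k$. In this section and the next they are also independent of $x_0$ and $B_0$. Put

$$\sigma_k=\max\{\|e_k\|,\|e_{k+1}\|,\|\lambda_{k+1}-\lambda_*\|\},\qquad \beta_k=\max\{2,\|B_k\|,\|B_k^{-1}\|\},\qquad E_k=B_k-H.$$

The first lemma collects facts from [2, Theorems 3.1, 3.2 and Lemma 4.3].

**Lemma 2.1** *There are $\bar\sigma,\theta_0,M>0$ such that, if $\sigma_k\le\bar\sigma$ and $s_k\neq0$, then*

$$y_k=y_k^\ell+\rho_k\Pi_{k+1}s_k,\qquad 0\le\rho_k\le M,\qquad \|y_k\|\le M\|s_k\|,\qquad y_k^Ts_k\ge\|s_k\|^2/M.$$

*Moreover, $\rho_k=0$ if $\|\Pi_{k+1}s_k\|\le\theta_0\|s_k\|$.*

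**Proof:** We have $y_k^\ell=Hs_k+O(\sigma_k\|s_k\|)$. For small $\theta_0$ and $\bar\sigma$, A3 shows that $\|\Pi_{k+1}s_k\|\le\theta_0\|s_k\|$ implies $s_k^Ty_k^\ell\ge c\|s_k\|^2\ge\nu\|\Pi_{k+1}s_k\|^2$, so $\rho_k=0$. Otherwise $\|\Pi_{k+1}s_k\|>\theta_0\|s_k\|\ge\|s_k\|^2$. Then $\hat s_k=\Pi_{k+1}s_k$, $\rho_k\le\nu+C/\theta_0^2$ and $y_k^Ts_k\ge\nu\theta_0^2\|s_k\|^2$. □

From now on $n-m=1$, except in Proposition 4.1. Let $z$ be a unit vector with $A_*^Tz=0$, and write

$$e_k=u_kz+v_k,\qquad z^Tv_k=0.$$

Define a symmetric bilinear map $W$, with values orthogonal to $z$, by

$$\nabla h_i(x_*)^TW(a,b)=-\tfrac12a^T\nabla^2h_i(x_*)b,\qquad i=1,\dots,m.$$

We decrease $\bar\sigma$ when necessary.

**Lemma 2.2** *There is a constant $C$ such that $\|e_k\|\le\beta_k^{-C}$ implies $\sigma_k\le\bar\sigma$. Whenever $\sigma_k\le\bar\sigma$,*

$$\beta_{k+1}\le C\beta_k,\qquad \sigma_k\le\beta_k^C\|e_k\|,\qquad \|e_k\|\le\beta_k^C\|s_k\|,\tag{2.1}$$

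$$v_{k+1}=W(e_{k+1},e_{k+1})-W(s_k,s_k)+O(\|e_k\|^3+\|e_{k+1}\|^3),\tag{2.2}$$

$$(z^TB_kz)\,u_{k+1}=z^TE_ke_k+O(\beta_k^C\|e_k\|^2),\tag{2.3}$$

$$\lambda_{k+1}-\lambda_*=O(\|e_{k+1}\|+\|E_ks_k\|+\|e_k\|^2).\tag{2.4}$$

**Proof:** Let $G_k=\nabla_x\ell(x_k,\lambda_*)=He_k+O(\|e_k\|^2)$, and let $z_k=z+O(\|e_k\|)$ be a unit null vector of $A_k^T$. The step is determined by

$$A_k^Ts_k=-h_k,\qquad z_k^T(G_k+B_ks_k)=0.$$

Hence $\Pi_ks_k=O(\|e_k\|)$ and $s_k=O(\beta_k^2\|e_k\|)$. The two multiplier estimates satisfy, respectively,

$$\lambda_{k+1}-\lambda_*=-A_k^+(G_k+B_ks_k),\qquad \lambda_{k+1}-\lambda_*=-A_{k+1}^+G_{k+1}.\tag{2.5}$$

This proves the assertions about $\sigma_k$, and also (2.4).

The step equations show that $A_*^Te_k$ and $z^THe_k$ are $O(\beta_k\|s_k\|+\|e_k\|^2)$. The matrix $[A_*\ \ Hz]$ is nonsingular by A2 and A3, so the last bound in (2.1) follows. By Lemma 2.1, the direct and inverse BFGS formulas give

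$$\|B_{k+1}\|\le\|B_k\|+M^3,\qquad \|B_{k+1}^{-1}\|\le(1+M^2)^2\|B_k^{-1}\|+M.$$

Equation (2.2) follows by equating the Taylor expansions of $h(x_{k+1})$ about $x_k$ and about $x_*$. Finally, the second step equation can be written as

$$z_k^TB_ke_{k+1}=z_k^TE_ke_k-z_k^T(G_k-He_k).\tag{2.6}$$

Together with (2.1) and (2.2), this gives (2.3). □

The secant equation gives information along $s_{k-1}$, whereas (2.3) requires it along $z$. Symmetry lets us use that information on both sides of $E_k$.

**Lemma 2.3** *Suppose that $\sigma_{k-2},\sigma_{k-1},\sigma_k\le\bar\sigma$ and $e_{k-1}\ne0$. With $\beta=\max\{\beta_{k-2},\beta_{k-1},\beta_k\}$,*

$$\|e_{k+1}\|\le\beta^C\Big(\|e_k\|\,\|e_{k-1}\|+\frac{\|e_k\|\,\|e_{k-2}\|^4}{\|e_{k-1}\|^2}+\|e_{k-1}\|\,\|e_{k-2}\|^2\Big).\tag{2.7}$$

**Proof:** Write $X\lesssim Y$ for $X\le\beta^CY$. Let $E=E_k-\rho_{k-1}\Pi_*$, and let $P$ be the orthogonal projector onto $s_{k-1}^\perp$. Then $z^TE=z^TE_k$, and $B_ks_{k-1}=y_{k-1}$ gives $\|E(I-P)\|\lesssim\|e_{k-1}\|$. Since $E$ is symmetric, $\|E-PEP\|\lesssim\|e_{k-1}\|$. Therefore

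$$|z^TE_ke_k|\lesssim\|e_{k-1}\|\,\|e_k\|+\|Pz\|\big(\|e_k\|\,\|Pz\|+\|v_k\|\big).$$

By (2.1) and (2.2), $\|v_{j+1}\|\lesssim\|e_j\|^2$ for $k-2\le j\le k$. Also $\|Pz\|$ is the sine of the angle between $z$ and $s_{k-1}$, so

$$\|Pz\|=\frac{\|v_k-v_{k-1}\|}{\|s_{k-1}\|}\lesssim\frac{\|e_{k-2}\|^2}{\|e_{k-1}\|}.$$

Substitute these bounds in (2.3) and use $\|e_k\|^2\lesssim\|e_k\|\,\|e_{k-1}\|$. □

The first term of (2.7) is that of the scalar secant method. The other two come from the tilt of the previous step. For the numbers $-\log\|e_k\|$, the three terms correspond to the linear forms

$$F_1(a,b,c)=b+c,\qquad F_2(a,b,c)=4a-2b+c,\qquad F_3(a,b,c)=2a+b.$$

We put $F=\min\{F_1,F_2,F_3\}$. The negative coefficient in $F_2$ means that an unusually small error can delay later progress. Consequently, iterating $F$ does not give a lower bound on the order.

## 3 A Lower Bound on the Order of SALSA

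The aim of this section is the following theorem.

**Theorem 3.1** *Assume A1–A3 and $n-m=1$. There is a constant $L$, independent of $x_0$ and $B_0$, with the following property. If $\|e_0\|\le\beta_0^{-L}$, then Algorithm 1.1 is well defined and*

$$\|e_k\|\le\|e_0\|^{\omega^k/16}\quad\text{for all }k,\qquad \omega=11^{1/7}.$$

*Unless the algorithm stops at $x_*$, we also have $\lambda_k\to\lambda_*$.*

We need two lemmas on sequences. Call $(b,c,c')$ a *successor* of $(a,b,c)$ if $F(a,b,c)\le c'\le2c$. Table 1 lists eleven triples $g_i$, integers $n_i$, and the two extreme successors of each triple.

**Table 1: The triples and their extreme successors**

| $i$ | $g_i$ | $n_i$ | $c'=F(g_i)$ | $c'=2c$ |
|---|---|---|---|---|
| 0 | (1,1,2) | 0 | $g_1$ | $g_7$ |
| 1 | (1,2,3) | 1 | $g_2$ | $g_0+g_7$ |
| 2 | (2,3,3) | 2 | $g_3$ | $3g_0$ |
| 3 | (3,3,5) | 3 | $g_{10}$ | $g_4$ |
| 4 | (3,5,10) | 4 | $g_5$ | $5g_7$ |
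| 5 | (5,10,11) | 5 | $g_6$ | $9g_0+g_7$ |
| 6 | (10,11,11) | 6 | $11g_0$ | $11g_0$ |
| 7 | (1,2,4) | 1 | $g_8$ | $2g_7$ |
| 8 | (2,4,4) | 2 | $g_9$ | $4g_0$ |
| 9 | (4,4,4) | 3 | $4g_0$ | $4g_0$ |
| 10 | (3,5,8) | 4 | $\frac12(g_0+3g_1+3g_2)$ | $2g_0+3g_7$ |

Let $\mathcal C$ be the convex cone generated by the $g_i$. For $g\in\mathcal C$ define

$$V(g)=\max\Big\{\sum_i\theta_i\omega^{n_i}:\ g=\sum_i\theta_ig_i,\ \theta_i\ge0\Big\}.$$

Both $F$ and $V$ are positively homogeneous and superadditive. Inspection of the generators shows that on $\mathcal C$,

$$F(a,b,c)\le b+c\le2c,\qquad V(a,b,c)\le c.\tag{3.1}$$

**Lemma 3.1** *Every successor $g'$ of a point $g\in\mathcal C$ lies in $\mathcal C$ and satisfies $V(g')\ge\omega V(g)$.*

**Proof:** We first check that both extreme successors of $g_i$ have $V\ge\omega^{n_i+1}$. This is immediate when the entry in Table 1 is a generator. The other entries require

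$$1+\omega\ge\omega^2,\quad 3\ge\omega^3,\quad 4\ge\omega^4,\quad 9+\omega\ge\omega^6,\quad 11\ge\omega^7,$$

$$2+3\omega\ge\omega^5,\qquad \tfrac12(1+3\omega+3\omega^2)\ge\omega^5.$$

These follow from $\omega^7=11$ and $1.408<\omega<1.409$. In the last inequality the left side exceeds $5.58$ and the right side is below $5.56$.

Now let $g=\sum\theta_ig_i$ attain $V(g)$. Since $F(g)\ge\sum\theta_iF(g_i)$, we can write $g'=\sum\theta_ig_i'$, where each $g_i'$ is a convex combination of the extreme successors of $g_i$. Superadditivity of $V$ completes the proof. □

The next lemma removes the restriction $c'\le2c$ and allows additive losses. We write $t_+=\max\{t,0\}$.

**Lemma 3.2** *Let $a_0,\dots,a_K$ be real numbers with $\underline a=\min\{a_0,a_1,a_2\}>0$. Suppose that*

$$a_{k+1}+\delta_k\ge\max\{a_k,\ F(a_{k-2},a_{k-1},a_k)\}\qquad(2\le k<K),$$

*where $\delta_k\ge0$ and $\sum_k\omega^{1-k}\delta_k\le\underline a/12$. Then $a_k\ge\underline a\,\omega^k/8$ for $k\le K$.*

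**Proof:** Call $(a,b,c)\in\mathcal C$ *admissible at $k$* if $a\le a_{k-2}$, $b\le a_{k-1}$, $c\le a_k$, and

$$2a-b\le(2a_{k-2}-a_{k-1})_+,\qquad 2b-c\le(2a_{k-1}-a_k)_+.$$

For $2\le k\le K$ we construct an admissible triple whose value $V_k$ satisfies

$$V_k\ge\omega^{k-2}\Big(\underline a/3-\sum_{j=2}^{k-1}\omega^{1-j}\delta_j\Big).\tag{3.2}$$

For $k=2$ take $\underline a\,g_7/4$.

Let $(a,b,c)$ be the triple at $k$. We claim that $a_{k+1}+\delta_k\ge F(a,b,c)$. If $F(a_{k-2},a_{k-1},a_k)$ is attained by $F_1$ or $F_3$, this follows by monotonicity. If it is attained by $F_2$, the hypothesis gives

$$a_{k+1}+\delta_k\ge a_k+2(2a_{k-2}-a_{k-1})_+\ge F_2(a,b,c).$$

Thus $c'=\min\{a_{k+1}+\delta_k,2c\}$ defines a successor, and $2c-c'\le(2a_k-a_{k+1})_+$. By (3.1), Lemma 3.1 and (3.2),

$$c'\ge V(b,c,c')\ge\omega V_k>\delta_k.$$

The triple $(1-\delta_k/c')(b,c,c')$ is therefore admissible at $k+1$, and its value is at least $\omega V_k-\delta_k$. This proves (3.2).

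Finally, $a_k\ge V_k\ge\underline a\,\omega^{k-2}/4$ for $k\ge2$, and $\omega^2<2$. The cases $k<2$ are immediate. □

**Proof of Theorem 3.1:** Put $a_k=-\log\|e_k\|$, so that $a_0\ge L\log\beta_0$. Suppose that $\sigma_j\le\bar\sigma$ for $j<k$ and that $e_k\ne0$. By (2.1), $\log\beta_j\le C(j+1)\log\beta_0$ for $j\le k$. With $\delta_j=C(j+1)\log\beta_0$ and a larger $C$, (2.1) and (2.7) give

$$a_{j+1}+\delta_j\ge a_j\quad(j<k),\qquad a_{j+1}+\delta_j\ge F(a_{j-2},a_{j-1},a_j)\quad(2\le j<k).$$

For large $L$ we have $a_j\ge a_0/2$ for $j\le\min\{k,2\}$, and $\sum_j\omega^{1-j}\delta_j\le a_0/24$. Hence $a_k\ge a_0\omega^k/16$, by Lemma 3.2 if $k>2$.

Since $\omega^k/(k+1)$ is bounded away from zero, $L$ can be chosen independently of $k$ so that this implies the hypothesis $\|e_k\|\le\beta_k^{-C}$ of Lemma 2.2. Then $\sigma_k\le\bar\sigma$, and the induction continues. The same estimates give $\sigma_k\le\beta_k^C\|e_k\|\to0$. □

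**Corollary 3.1** *Assume A1–A3 and $n-m=1$. Every run of Algorithm 1.1 with $x_k\to x_*$ and $\lambda_k\to\lambda_*$ has R-order at least $11^{1/7}$.*

**Proof:** Eventually $\sigma_k\le\bar\sigma$, so $\log\beta_k=O(k)$. By (1.2), $\|e_k\|\le\beta_k^{-L}$ for some $k$. Apply Theorem 3.1 from that iterate. □

## 4 Sharpness of the Bound

### 4.1 One Degree of Freedom

The cycle $g_0,\dots,g_6$ in Table 1 suggests the error exponents

$$2,\ 3,\ 3,\ 5,\ 10,\ 11,\ 11,\ 22,\ 33,\ 33,\ 55,\ \dots$$

We realize them on a parabola. In this subsection $x=(u,v)\in\mathbf R^2$. Adding variables constrained to be zero, with $B_0$ block diagonal, gives the same example for every $n=m+1$.

**Theorem 4.1** *Let $\eta\in[-1,1]$. There are a function $\varphi$ with Lipschitz second derivative, $\varphi'(0)=0$ and $\varphi''(0)>0$, and starting data $x_0,B_0$, such that Algorithm 1.1 applied to*

$$\text{minimize }\ \varphi(u)+\tfrac12\eta v^2\quad\text{subject to }\ v-u^2=0$$

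*gives $x_k\to0$, $\lambda_k\to0$, $\rho_k=0$ for all $k$, and*

$$\lim_{k\to\infty}(-\log\|x_k\|)^{1/k}=11^{1/7}.$$

*If $\eta<0$, the convergence is not Q-superlinear.*

Here A1–A3 hold at $x_*=0$, with $\lambda_*=0$ and $H=\operatorname{diag}(\varphi''(0),\eta)$.

**Proof:** We prescribe $\varphi'(u_k)=c_ku_k$, choosing $c_k$ after $x_k$ is known. The function $\varphi$ is constructed at the end.

*Part 1: exact recurrences.* Let $t_k=(v_{k+1}-v_k)/(u_{k+1}-u_k)$. As long as the augmentation parameters vanish, $y_{k-1}=\operatorname{diag}(\gamma_k,\eta)s_{k-1}$, where

$$\gamma_k=c_k+\delta_k,\qquad \delta_k=\frac{(c_k-c_{k-1})u_{k-1}}{u_k-u_{k-1}}-2\lambda_k.\tag{4.1}$$

Symmetry and the secant equation then give, for some scalar $\kappa_k$,

$$B_k=\operatorname{diag}(\gamma_k,\eta)+\kappa_k(-t_{k-1},1)^T(-t_{k-1},1).\tag{4.2}$$

The null space of $A_k^T$ is spanned by $(1,2u_k)$, and Step 1 becomes

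$$v_{k+1}=2u_ku_{k+1}-u_k^2,\tag{4.3}$$

$$u_{k+1}=\frac{\delta_ku_k+\kappa_k(2u_k-t_{k-1})(v_k+u_k^2-t_{k-1}u_k)+2\eta u_k^3}{\gamma_k+4\eta u_k^2+\kappa_k(2u_k-t_{k-1})^2}.\tag{4.4}$$

The QP and least-squares estimates are, respectively,

$$\lambda_k=-\eta v_k-\kappa_{k-1}(t_{k-1}-t_{k-2})(u_k-u_{k-1}),\qquad \lambda_k=\frac{2c_ku_k^2-\eta v_k}{1+4u_k^2}.\tag{4.5}$$

Fix $t_*\in(0,1/100]$ with $20\nu t_*^2\le1$, and put $R=4/t_*$. Start with a small $u_0>0$ and

$$v_0=t_*u_0,\qquad t_{-1}=\sqrt{u_0},\qquad c_0=\gamma_0=1,\qquad \delta_0=0,\qquad\kappa_0=2.$$

Then (4.2) defines a positive definite $B_0$. The constants below are independent of $u_0$.

*Part 2: bounds on the matrices.* Suppose that, for all positive indices up to the current one,

$$0<|u_k|\le\tfrac14|u_{k-1}|,\quad |v_k|\le|u_k|,\quad |t_{k-1}|\le2t_*,\quad |c_k-c_{k-1}|\le R|u_{k-1}|.\tag{4.6}$$

We claim that, for small $u_0$ and the same indices,

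$$\rho_{k-1}=0,\qquad|\lambda_k|\le|u_{k-1}|,\qquad c_k,\gamma_k\in[0.9,1.1],\qquad 2^{-k}\le\kappa_k\le8.\tag{4.7}$$

We argue by induction. First, $c_k=1+O(u_0)$, and (4.5) gives the bound on $\lambda_k$. By (4.1), $\gamma_k=1+O(u_0)$ and $\gamma_k-\gamma_{k-1}=O(4^{-k}u_0)$. Next,

$$s_{k-1}^Ty_{k-1}^\ell\ge\tfrac12(u_k-u_{k-1})^2,\qquad \|\Pi_ks_{k-1}\|\le3t_*|u_k-u_{k-1}|,$$

so $\rho_{k-1}=0$.

Put $Q=\gamma_{k-1}+\eta t_{k-1}^2$ and $Q'=Q+\kappa_{k-1}(t_{k-1}-t_{k-2})^2$. The $(2,2)$ entry and the determinant of the BFGS update give

$$\kappa_k=\kappa_{k-1}\frac{(\gamma_{k-1}+\eta t_{k-1}t_{k-2})^2}{QQ'}+O(4^{-k}u_0),\qquad \frac{\det B_k}{\det B_{k-1}}=\frac{Q+\gamma_k-\gamma_{k-1}}{Q'}.$$

The factor multiplying $\kappa_{k-1}$ is at least $1/2$, so $2^k\kappa_k\ge2-O(u_0)\ge1$. Since $Q'\ge Q$, we also have $\det B_k\le(1+O(u_0))\det B_0\le4$. The identity $\det B_k=\gamma_k\eta+\kappa_k(\gamma_k+\eta t_{k-1}^2)$ now yields $\kappa_k\le8$. This proves (4.7). In particular, the denominator in (4.4) lies in $[1/2,2]$.

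*Part 3: one cycle.* Put $\Lambda_j=-\frac12\log|u_{7j}|$. At $k=7j$ we maintain $\Lambda_j\ge10^j\Lambda_0$ and

$$v_k=t_*u_k,\qquad C_0^{-1}\le|t_{k-1}|\,|u_k|^{-1/2}\le C_04^k,\qquad|\delta_k|\le|u_k|^{3/4}.\tag{4.8}$$

The constant $C_0\ge1$ depends only on $t_*$ and is identified below. These conditions hold for $j=0$.

Within cycle $j$, say that a quantity $X$ has *level* $l$ if $-\log|X|=l\Lambda_j+O(j+1)$. Level at least $l$ means the corresponding one-sided bound. By (4.7), $\kappa_k$ has level zero. If two levels differ by at least $1/2$, the ratio of the smaller quantity to the larger tends to zero with $u_0$, uniformly in $j$.

For $k=7j+i\ge1$ with $i\notin\{3,6\}$, take $c_k=c_{k-1}$. Then $|\delta_k|\le2|u_{k-1}|$. For $i=3$ and $i=6$ we shall adjust $c_k$ so that

$$u_{k+1}=\frac{u_k^2}{2u_k-t_*},\qquad\text{equivalently}\qquad v_{k+1}=t_*u_{k+1}.\tag{4.9}$$

Table 2 is obtained row by row from (4.3), (4.4) and the definition of $t_k$. The "middle term" is the second term in the numerator of (4.4). The term $2\eta u_k^3$ is negligible in every row.

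**Table 2: Levels at iteration $k=7j+i$**

| $i$ | $u_k$ | $v_k$ | $t_{k-1}$ | middle term | $\delta_ku_k$ | $u_{k+1}$ |
|---|---|---|---|---|---|---|
| 0 | 2 | 2 | 1 | 3 | ≥ 7/2 | 3 |
| 1 | 3 | 4 | 0 | 3 | ≥ 5 | 3 |
| 2 | 3 | 6 | 1 | 5 | ≥ 6 | 5 |
| 3 | 5 | 6 | ≥ 3 | ≥ 9 | adjusted | 10 |
| 4 | 10 | 10 | 1 | 11 | ≥ 15 | 11 |
| 5 | 11 | 20 | 0 | 11 | ≥ 21 | 11 |
| 6 | 11 | 22 | 9 | 29 | adjusted | 22 |

Two kinds of rows need further argument. In rows 1 and 5 we have $t_{k-1}=(1+o(1))t_*$, and

$$\frac{u_{k+1}}{u_k}=(1+o(1))\frac{\kappa_kt_*^2}{\gamma_k+\kappa_kt_*^2}\in\big[2^{-k-2}t_*^2,\ \tfrac14\big].\tag{4.10}$$

Thus there is no cancellation in $u_{k+1}-u_k$.

In rows 3 and 6, the product $u_ku_{k-1}$ has level 8 and 22, respectively. The numerator of (4.4) is therefore $\delta_ku_k+o(|u_ku_{k-1}|)$, uniformly over the interval of $c_k$ allowed by (4.6). At the two ends of that interval, (4.1) gives values of $\delta_k$ with opposite signs and magnitude at least $(4R/5-2)|u_{k-1}|$. The corresponding values of $u_{k+1}$ have opposite signs and magnitude at least $|u_ku_{k-1}|/t_*$. The target in (4.9) has smaller magnitude, so it is attained by continuity.

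The table and (4.10) verify (4.6) at each step. It remains to recover (4.8) at $k=7j+7$.

- Its first condition is (4.9).
- By (4.3), (4.6) and (4.9), $|t_{k-1}|\,|u_k|^{-1/2}$ is comparable to $(u_{k-2}/u_{k-1})^2$, with constants depending only on $t_*$. Hence (4.10) gives the second condition and determines $C_0$ before $u_0$ is chosen.
- By (4.5), $\delta_k=-2\lambda_k$ has level at least 20, whereas $|u_k|^{3/4}$ has level $33/2$. This gives the third condition.

Finally, $\Lambda_{j+1}=11\Lambda_j+O(j+1)\ge10\Lambda_j$. This closes the induction and shows that $\Lambda_{j+1}/\Lambda_j\to11$, which gives the stated order. If $\eta<0$, positive definiteness of $B_k$ forces $\kappa_k>-\eta$. The ratios in (4.10) then stay away from zero, so the convergence is not Q-superlinear.

*Part 4: interpolation.* Let $\chi:[0,1]\to[0,1]$ be smooth, equal to 0 near 0 and equal to 1 near 1. For $|u_k|\le r\le|u_{k-1}|$ put

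$$c(r)=c_k+(c_{k-1}-c_k)\,\chi\Big(\frac{r-|u_k|}{|u_{k-1}|-|u_k|}\Big).$$

Put $c(r)=1$ for $r\ge u_0$, and $c(0)=\lim c_k$. By (4.6), $c'(r)$ and $rc''(r)$ are bounded for $r>0$. Define $\varphi'(u)=u\,c(|u|)$. Then $\varphi''(u)=c(|u|)+|u|c'(|u|)$ extends continuously to $u=0$ with a positive value, and it has a bounded derivative elsewhere. Thus $\varphi$ has all the required properties. □

### 4.2 Two or More Degrees of Freedom

The restriction $n-m=1$ in Theorem 3.1 is necessary. This follows from a two-variable quadratic calculation of the kind made by Powell [8].

**Proposition 4.1** *If $n-m\ge2$, there is a problem satisfying A1–A3 and a convergent run of Algorithm 1.1 with R-order one.*

**Proof:** Take $f(x)=\|x\|^2/2$ and constrain the first $m$ coordinates to vanish. In a plane within the feasible subspace, choose $x_0$ and a unit vector $q_0$ whose lines meet at an angle $\phi_0\in(0,\pi/2)$. Let $B_0=I+D_0q_0q_0^T$ with $D_0>0$.

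The iteration stays in this plane, with $y_k=s_k$ and $B_k=I+D_kq_kq_k^T$, where $q_{k+1}$ is a unit vector orthogonal to $s_k$. Let $\phi_k$ and $\psi_k$ be the angles that the lines of $x_k$ and $s_k$ make with that of $q_k$. Then

$$x_{k+1}=\frac{D_k}{1+D_k}(q_k^Tx_k)q_k,\qquad \tan\psi_k=(1+D_k)\tan\phi_k,$$

$$\phi_{k+1}=\frac\pi2-\psi_k,\qquad D_{k+1}=\frac{D_k\sin^2\psi_k}{1+D_k\cos^2\psi_k}.$$

Hence $0<D_k\le D_0$ and $x_k\to0$. Successively we obtain $|\log\tan\phi_k|=O(k)$, $|\log D_k|=O(k^2)$ and $-\log\|x_k\|=O(k^3)$. □

## 5 The Generic Order of SALSA

The extremal run needs two adjustments of the gradient in each cycle. We now determine what happens on a typical fixed problem. Put

$$\mu=z^THz,\qquad w=W(z,z),\qquad \eta=w^THw-(z^THw)^2/\mu.$$

The feasible curve is $x_*+uz+u^2w+O(|u|^3)$. We add one assumption.

**A4** $f$ and $h$ are $C^3$ near $x_*$, $w\ne0$ and $\eta\ne0$.

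Thus the curve has nonzero curvature, and $H$ is nonsingular on its osculating plane. Either sign of $\eta$ is allowed. Let

$$T=\nabla_x^3\ell(x_*,\lambda_*),\qquad \tau_1=T[z,z,z],\qquad \tau_2=T[z,z,w].$$

Adding a cubic form in $x-x_*$ to $f$ changes $(\tau_1,\tau_2)$ arbitrarily and preserves A1–A4.

Define $\alpha_0=\alpha_1=\alpha_2=1$ and $\alpha_{k+1}=F(\alpha_{k-2},\alpha_{k-1},\alpha_k)$. This sequence begins

$$1,\ 1,\ 1,\ 2,\ 3,\ 3,\ 5,\ 8,\ 10,\ 14,\ 24,\ 34,\ 42,\ 70,\ 110,\ 138,\ 198,\ 336,\ \dots$$

**Theorem 5.1** *Assume A1–A4 and $n-m=1$. Fix the parameters of the algorithm and the derivatives of $f$ and $h$ at $x_*$ up to order two. For all $(d,B_0,\tau_1,\tau_2)$ outside a Lebesgue null set, where $d\in\mathbf R^n$ and $B_0$ is symmetric positive definite, there are $C,\varepsilon_0>0$ with the following property. If $x_0=x_*+\varepsilon d$ and $0<\varepsilon<\varepsilon_0$, then*

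$$(\varepsilon/C)^{\alpha_k}\le\|x_k-x_*\|\le(C\varepsilon)^{\alpha_k}\qquad\text{for all }k\ge0.\tag{5.1}$$

*The convergence is Q-superlinear, $\rho_k=0$ for $k\ge4$, and*

$$\lim_{k\to\infty}(-\log\|e_k\|)^{1/k}=\omega_g=\Big(\frac{21+\sqrt{57}}2\Big)^{1/7}.$$

We first study the integers $\alpha_k$, then follow the algorithm up to $x_7$, and finally show that it keeps to the same pattern.

### 5.1 The Exponents

**Lemma 5.1** *For $k\ge5$ the following statements hold.*

1. *$6/5\le\alpha_{k+1}/\alpha_k\le7/4$, and $\alpha_k/\omega_g^k$ is bounded above and away from zero.*
2. *The minimum defining $\alpha_{k+1}$ is attained by a single form $F_{i(k)}$. The other two exceed it by at least $c\alpha_k$.*
3. *If $|b_5|,|b_6|,|b_7|\le1$ and $|b_{j+1}-F_{i(j)}(b_{j-2},b_{j-1},b_j)|\le1$ for $7\le j<k$, then $|b_k|\le C\alpha_k$.*

**Proof:** The steps $k=5,6,7,8$ are checked directly, and they give $(\alpha_8,\alpha_9)=(10,14)$. The next value is $24$, attained only by $F_1$.

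Suppose that three consecutive terms are $a,b,a+b$, with $4/3<b/a<3/2$. Table 3 gives the next seven steps. In each row the boxed entry is the strict minimum throughout this range of $b/a$.

**Table 3: The generic cycle**

| triple | $F_1$ | $F_2$ | $F_3$ |
|---|---|---|---|
| $a,\ b,\ a+b$ | $a+2b$ | $5a-b$ | $\boxed{2a+b}$ |
| $b,\ a+b,\ 2a+b$ | $3a+2b$ | $\boxed{3b}$ | $a+3b$ |
| $a+b,\ 2a+b,\ 3b$ | $2a+4b$ | $\boxed{5b}$ | $4a+3b$ |
| $2a+b,\ 3b,\ 5b$ | $8b$ | $8a+3b$ | $\boxed{4a+5b}$ |
| $3b,\ 5b,\ 4a+5b$ | $4a+10b$ | $\boxed{4a+7b}$ | $11b$ |
| $5b,\ 4a+5b,\ 4a+7b$ | $8a+12b$ | $\boxed{17b-4a}$ | $4a+15b$ |
| $4a+5b,\ 4a+7b,\ 17b-4a$ | $\boxed{24b}$ | $4a+23b$ | $12a+17b$ |

After these steps the last three terms are $a',b',a'+b'$, where

$$\begin{pmatrix}a'\\b'\end{pmatrix}=\begin{pmatrix}4&7\\-4&17\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}.$$

The induced map $r\mapsto(17r-4)/(4+7r)$ on $r=b/a$ sends $[7/5,43/29]$ into itself. This interval contains $14/10$ and is a compact subset of $(4/3,3/2)$. Statement 2 and the ratio bounds follow.

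The matrix has eigenvalues $(21\pm\sqrt{57})/2$, and $(10,14)$ is not an eigenvector. This proves the rest of statement 1.

The linear recurrence in statement 3 is eventually periodic. Since $F_1$ ignores its first argument, the seven-step matrix has the two eigenvalues above and the eigenvalue zero. Every product of $l$ consecutive one-step matrices therefore has norm $O(\omega_g^l)$. Summing the contributions of the bounded perturbations proves statement 3. □

### 5.2 The First Seven Iterations

When $u_{k+1}\neq u_k$, put

$$p_k=\frac{v_{k+1}-v_k}{u_{k+1}-u_k},\qquad r_k=\frac{y_k-Hs_k}{u_{k+1}-u_k}.$$

The secant equation reads

$$E_{k+1}z=r_k-E_{k+1}p_k.\tag{5.2}$$

Applying it twice, with $q_k=v_k/u_k$, gives the identity

$$z^TE_ke_k=u_k\big[r_{k-1}^T(z+q_k-p_{k-1})+p_{k-1}^TE_k(p_{k-1}-q_k)\big].\tag{5.3}$$

If $\rho_k=0$ and $p_k=o(1)$, Taylor's theorem gives

$$r_k=\tfrac12T[e_k+e_{k+1},z,\cdot]+\sum_i(\lambda_{k+1}-\lambda_*)_i\nabla^2h_i(x_*)z+o(\sigma_k).\tag{5.4}$$

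**Lemma 5.2** *Outside a null set of $(d,B_0,\tau_1,\tau_2)$, we have $\tau_1\ne0$ and the following as $\varepsilon\to0$.*

- *For $k\le7$, $e_k/\varepsilon^{\alpha_k}$ has a nonzero limit, which is parallel to $z$ for $k=5,6,7$.*
- *Eventually $\rho_4=\rho_5=\rho_6=0$.*
- *$B_5,B_6,B_7$ tend to one positive definite matrix $\bar B$ with $w^T(\bar B-H)w\ne0$.*

**Proof:** We write $\bar B_k$, $\bar E_k$, $\bar e_k$ and $\bar u_k$ for the limits of $B_k$, $E_k$, $e_k/\varepsilon^{\alpha_k}$ and $u_k/\varepsilon^{\alpha_k}$, as their existence is established. Let

$$S(B)=B-\frac{Bzz^TB}{z^TBz},$$

so that $S(B)z=0$ and $\eta=w^TS(H)w$.

Suppose that $\bar B_k$ is positive definite and that a rescaling of $s_k$ tends to $\bar s\ne0$. By Lemma 2.1, $\bar B_{k+1}$ exists and is positive definite. It is the BFGS update with the pair $\bar s$ and $\bar y=H\bar s+\bar\rho\,\Pi_*\bar s$, where $\bar y^T\bar s=\max\{|\bar s^TH\bar s|,\nu\|\Pi_*\bar s\|^2\}$. If $\bar s$ is parallel to $z$, then eventually $\rho_k=0$, and

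$$\bar E_{k+1}=S(\bar B_k)-S(H).\tag{5.5}$$

In that case $\bar E_{k+1}z=0$, and a further step of the same kind leaves the limit unchanged.

*Iterations 0 and 1.* By (2.2) and (2.3), $\bar e_1=\bar u_1z$, and $s_0/\varepsilon\to\bar s=\bar u_1z-d$, where $z^T(B_0\bar s+Hd)=0$. The linear map $d\mapsto\bar s$ is injective because $\mu>0$. We may therefore use $(\bar s,B_0)$ as coordinates when discarding null sets. We have

$$\mu\bar u_1=z^T(H-B_0)\bar s,\qquad \bar e_2=\bar u_2z,\qquad \bar u_2=\bar u_1\Big(1-\frac{\mu}{z^T\bar B_1z}\Big).$$

Put $b=w^TS(\bar B_1)w>0$. We claim that, almost everywhere,

$$\bar u_1\ne0,\qquad\bar u_2\ne0,\qquad b\ne\eta.\tag{5.6}$$

Fix $\bar s$ not parallel to $z$ with $z^TH\bar s\ne0$, and replace $B_0$ by $\theta B_0$, $\theta>0$. Then

$$\bar B_1=\theta P+\bar y\bar y^T/\bar y^T\bar s,$$

where $P$ is positive semidefinite with kernel spanned by $\bar s$, and $\bar y$ is independent of $\theta$. Thus $\bar u_1$ is a nonzero affine function of $\theta$, and $z^T\bar B_1z$ is a nonconstant affine function. Also

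$$b=\min_t\,(w+tz)^T\bar B_1(w+tz)$$

is a positive rational function of $\theta$. It tends to zero with $\theta$, because $\bar y^Tz=z^TH\bar s\neq0$. Hence (5.6) fails for only finitely many $\theta$, and Fubini's theorem proves the claim.

Fix $(d,B_0)$ satisfying (5.6). Since $\bar u_2\ne\bar u_1$, equation (5.5) applies to iteration 1.

*Iteration 2.* Both $p_1$ and $r_1$ are $O(\varepsilon)$, so $E_2z=O(\varepsilon)$ and $e_3=O(\varepsilon^2)$. Hence $\bar B_3=\bar B_2$, and $v_3/\varepsilon^2\to-\bar u_2^2w$ by (2.2). Equations (2.6) and (5.2) give

$$z^THe_3=u_2r_1^Tz-\tfrac12\tau_1u_2^2+o(\varepsilon^2).$$

By (2.5), $(\lambda_2-\lambda_*)/\varepsilon$ has a limit independent of third derivatives. Thus (5.4) shows that $z^TH\bar e_3$ equals $\frac12\tau_1\bar u_1\bar u_2$ plus a quantity independent of third derivatives. Consequently

$$\bar e_3=-\bar u_2^2(\xi z+\tilde w),\qquad \tilde w=w-(z^THw/\mu)z,$$

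where $\xi$ is a nonconstant affine function of $\tau_1$ alone.

*Iteration 3.* By (2.4), $\lambda_3-\lambda_*=O(\varepsilon^2)$. By (2.2), $p_2/\varepsilon$ has a limit $\bar p_2$ independent of third derivatives. Equations (2.3), (5.2) and (5.4) yield $\bar e_4=\bar u_4z$, with

$$\mu\bar u_4=\tfrac12\bar u_2T[z,z,\bar e_3]-\bar p_2^T\bar E_2\bar e_3.$$

The right side is $-\frac12\bar u_2^3\tau_2$ plus a function of $\tau_1$. For each $\tau_1$ we exclude the one value of $\tau_2$ at which it vanishes. Also $v_4/\varepsilon^4\to-W(\bar e_3,\bar e_3)$.

The limiting update at this iteration uses $\bar s=\xi z+\tilde w$. Note that $z^T\bar B_2\tilde w=z^TH\tilde w=0$, $\tilde w^T\bar B_2\tilde w=b$ and $\tilde w^TH\tilde w=\eta$. Put

$$X=\mu\xi^2,\qquad Q=\max\{X+\eta,\ -X-\eta,\ \nu\|w\|^2\}.$$

Then $\bar y=H\bar s+(Q-X-\eta)w/\|w\|^2$, and

$$z^T\bar B_4z=\mu\Big(1-\frac X{X+b}+\frac XQ\Big).$$

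Since $b\ne\eta$, this differs from $\mu$ for all but finitely many $\xi$.

Let $a$ be a vector with $z^THa=0$, and put $\gamma=a^T\bar B_2\tilde w$. The update gives

$$a^T\bar B_4a=a^T\bar B_2a-\frac{\gamma^2}{X+b}+\frac{(a^T\bar y)^2}Q,\qquad z^T\bar B_4a=\mu\xi\Big(\frac{a^T\bar y}Q-\frac\gamma{X+b}\Big).$$

Combining these three entries, we obtain

$$a^T\big(S(\bar B_4)-S(H)\big)a=a^T\bar E_2a-\frac{\gamma^2}b+\frac{(b\,a^T\bar y+X\gamma)^2}{b\,(bQ+X(X+b))}.\tag{5.7}$$

We use two choices of $a$. The first is $\tilde w$. The second is $\xi^{-2}W(\bar s,\bar s)$, corrected by a multiple of $z$ so that $z^THa=0$. Both tend to $\tilde w$ as $\xi\to\infty$.

Substitute in (5.7) and in $\bar y$ any one of the three expressions defining $Q$, whether or not it is the largest. The result is a rational function of $\xi$. As $\xi\to\infty$, we have $Q/X\to q\in\{1,-1,0\}$, $\gamma\to b$ and $a^T\bar y/X\to q-1$. The rational function therefore tends to $bq^2-\eta$, which is nonzero by (5.6) and A4.

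It follows that, after excluding finitely many values of $\tau_1$, including zero, we have $z^T\bar B_4z\ne\mu$, and the quadratic form $S(\bar B_4)-S(H)$ is nonzero at both $w$ and $W(\bar e_3,\bar e_3)$.

*Iterations 4, 5 and 6.* By (2.3), $\bar u_5=\bar u_4(1-\mu/z^T\bar B_4z)$, which is neither $0$ nor $\bar u_4$. Hence (5.5) gives $\bar E_5=S(\bar B_4)-S(H)$, and

$$p_4/\varepsilon\to\bar p_4=W(\bar e_3,\bar e_3)/(\bar u_5-\bar u_4).$$

Since $r_4$ and $q_5$ are $O(\varepsilon^3)$, (2.3) and (5.3) give $\mu\bar u_6=\bar u_5\,\bar p_4^T\bar E_5\bar p_4\ne0$.

Next, $p_5=O(\varepsilon^3)$, $q_6=O(\varepsilon)$, and $\lambda_6-\lambda_*=o(\varepsilon^3)$ by (2.4). Thus (5.3) and (5.4) give $\mu\bar u_7=\frac12\tau_1\bar u_5\bar u_6\ne0$.

By (2.2), $v_5,v_6=O(\varepsilon^6)$ and $v_7=O(\varepsilon^{10})$. The three steps are therefore asymptotically parallel to $z$, and $\bar B=\bar B_5$ has the stated properties. All the exclusions are semialgebraic conditions, and by Fubini's theorem they form a null set. □

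### 5.3 Persistence of the Cycle

**Proof of Theorem 5.1:** Take data as in Lemma 5.2. Put

$$\Lambda=-\log\varepsilon,\qquad a_j=-\log|u_j|,\qquad t_j=-u_{j-1}^2/u_j.$$

For a small fixed $\theta>0$, we prove by induction on $k\ge7$ that

$$|a_j-\Lambda\alpha_j|\le\theta\Lambda\alpha_j,\qquad\|B_j-\bar B\|\le\theta\qquad(5\le j\le k).\tag{5.8}$$

Lemma 5.2 gives the case $k=7$, with $a_j-\Lambda\alpha_j=O(1)$. Below, all constants are independent of $k$ and $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $k$.

Assume (5.8). The numbers $\beta_j$ are bounded, and the ratio bounds in Lemma 5.1 give

$$|u_{j+1}/u_j|+|t_{j+1}|=O(\varepsilon^{c\alpha_j})\qquad(5\le j<k).\tag{5.9}$$

Starting from $v_5=o(|u_5|)$, equations (2.1) and (2.2) give successively

$$v_{j+1}=-u_j^2(w+o(1))=o(|u_{j+1}|).$$

Therefore $q_j=t_j(w+o(1))$ for $6\le j\le k$. For $6\le j<k$ we also have $p_j=t_j(w+o(1))$, $\rho_j=0$, and

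$$E_js_j=(u_{j+1}-u_j)\big(r_{j-1}+E_j(p_j-p_{j-1})\big)=o(|u_j|).\tag{5.10}$$

By (2.4) and (5.4), $r_j=u_j\big(\frac12T[z,z,\cdot]+o(1)\big)$ for these $j$.

Substitute in (5.3) and (2.3). With $\kappa_k=w^TE_kw$, the result is

$$(z^TB_kz)u_{k+1}=\Big(\frac{\tau_1}2+o(1)\Big)u_ku_{k-1}+(\kappa_k+o(1))\frac{u_ku_{k-2}^4}{u_{k-1}^2}-(\kappa_k+o(1))u_{k-1}u_{k-2}^2.\tag{5.11}$$

For small $\theta$, all three coefficients are bounded and bounded away from zero. By (5.8) and statement 2 of Lemma 5.1, the term corresponding to $F_{i(k)}$ dominates the other two. Hence

$$a_{k+1}=F_{i(k)}(a_{k-2},a_{k-1},a_k)+O(1).$$

Statement 3 of that lemma now gives

$$|a_{k+1}-\Lambda\alpha_{k+1}|\le C\alpha_{k+1}.\tag{5.12}$$

For small $\varepsilon$ this implies the first part of (5.8) at $k+1$. Estimates (5.9) and (5.10), and the equality $\rho_j=0$, then extend to $j=k$.

For the second part, note that the BFGS update leaves $B_j$ unchanged if $y_j=B_js_j$. Both denominators in the update are at least $c\|s_j\|^2$. Thus, for $7\le j\le k$,

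$$\|B_{j+1}-B_j\|\le C\frac{\|y_j-B_js_j\|}{\|s_j\|}\le C\big(\|r_j\|+\|r_{j-1}\|+\|p_j\|+\|p_{j-1}\|\big)=O(\varepsilon^{c\alpha_{j-2}}).$$

The sum of these bounds is $o(1)$, so $\|B_{k+1}-\bar B\|\le\theta$. The induction is complete.

Lemma 5.2 and (5.12) give (5.1). Estimate (5.9) gives Q-superlinear convergence. The value of the R-order follows from (5.1) and Lemma 5.1, once $C\varepsilon_0<1$. □

## 6 Concluding Remarks

Equation (5.11) explains the loss of the golden ratio. A linearized constraint leaves each iterate slightly off the feasible curve, so the next step is tilted. The tilts shrink so quickly that the update never learns the Hessian in the normal direction $w$. They are nevertheless large enough for the error in that direction to dominate the ordinary secant error in six iterations out of seven.

Positive definiteness of the Hessian of the Lagrangian affects neither constant. Theorems 4.1 and 5.1 both cover the positive definite case, in which no augmentation is needed. They also cover the indefinite case, in which SALSA with one degree of freedom is generically Q-superlinear but can fail to be so.

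The results concern unit steps in exact arithmetic, and they leave two cases undecided. The extremal example has the smoothness required by A1, and we do not know whether the worst-case order is larger for analytic problems. Theorem 5.1 also excludes $\tau_1=0$, and hence problems in which both $f$ and $h$ are quadratic. Theorem 3.1 applies to those problems, but we have not determined their typical order.
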